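\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\K}{{\mathcal{K}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Dense discontinuities of optimal controls]{Dense discontinuities of optimal controls for Mayer problems with two delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study free-endpoint, single-input, control-affine Mayer problems whose drift contains two state delays $h<r$. We slightly perturb a delay-free problem whose unique optimal control has a nondegenerate singular arc of length $\ell$, far enough from the other switchings and from the ends of the horizon. If $h/r$ is rational or $\ell<r$, the optimal controls remain piecewise continuous around the arc. If $h/r$ is irrational, $\ell>r$ and $\ell$ is not a multiple of $r$, then, under an explicit open condition on the perturbation, every optimal control jumps on a dense subset of its singular arc. Thus an open set of problems, already in the plane, has no piecewise continuous solution. For similar perturbations of the cost in Fuller's problem, the optimal controls have no left limit on a dense subset of the arc. With time-dependent delays, dense jumps occur on a set of problems which is open with respect to the delays as well.
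\end{abstract}

\maketitle
\noindent
{\bf Key words:} optimal control; delay differential equation; singular arc; chattering.\\
{\bf MSC2020:} 49N60, 49K21, 49J21, 34K35.

\section{Introduction}
This paper concerns the solutions of a Mayer problem with a scalar control and two delays $0<h<r$ in the state:
\[
\left.
\begin{array}{rl}
{\rm Maximize} & J(u):=g(x(T))\\
{\rm when} & u:[0,T]\rightarrow[-1,1] \text{ is measurable}\\
& x'(t)=f(t,x(t),x(t-h),x(t-r))+u(t)\,b(x(t)) \ \text{ a.e.}\\
& x=\phi \text{ on } [-r,0].
\end{array}
\right\}({\mathfrak M}_\omega)
\]
The state lies in $\R^n$, and the data $\omega=(f,b,g,\phi)$ are subject to
\begin{equation}\label{eq11}
\left.
\begin{array}{l}
f \text{ and } b \text{ are } C^3, \text{ with bounded derivatives of orders } 1,2,3\\
g \text{ is } C^1 \text{ with a bounded derivative, and } \phi \text{ is continuous.}
\end{array}
\right\}
\end{equation}
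Polynomial data are included, after truncation, when all the trajectories stay in a bounded set.

Blot and Kon\'e \cite{BK} prove a Pontryagin principle for a class of delay systems which contains this one. Their controls are piecewise continuous, so their theorem applies only when the maximum is attained by such a control. We ask whether it is. Without delay, a typical solution consists of bang arcs, where $u=\pm1$, and singular arcs, where the switching function vanishes. We show that two delays, however weakly they act, can fill a singular arc with a dense set of discontinuities, and that this behaviour is stable.

We start from a delay-free problem with a unique optimal control. This control is assumed to have a nondegenerate singular arc of length $\ell$, at a distance greater than $r$ from the other zeros of the switching function and greater than $2r$ from $0$ and $T$. Our results concern the problems close to this one.
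\begin{enumerate}
\item If $h/r\in\Q$ or $\ell<r$, the optimal controls are piecewise continuous around the arc. If $h/r\notin\Q$, $\ell>r$ and $\ell\notin r\N$, their jumps are dense in the singular arc, provided that two explicit coupling coefficients are comparable in modulus to the size of the perturbation (Theorem \ref{th41}). This gives an open set of planar problems with no piecewise continuous solution.
\item If $\ell>r$, if $b$ does not vanish on the arc and if the two adjacent bang values are opposite, dense jumps occur on a set of problems with time-dependent delays which is open with respect to all the data, delays included (Theorem \ref{th43}).
\item For the second order singular arcs of problems of Fuller type, under analogous assumptions, the chattering at the junction is reproduced at a dense set of times. The optimal controls then have infinite variation on every subinterval of the arc (Theorem \ref{th44}).
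\end{enumerate}
In all these results the endpoint is free and $b$ contains no delay. Our coupling conditions are open; we do not claim that they are generic.

On the question of regularity, the difference with ordinary differential equations lies in the size of the set of discontinuities. Fuller \cite{Fu} found switchings which accumulate at one time, and Kupka \cite{Ku} showed that this is stable among extremals in high dimension; see also \cite{ZB}. But for analytic single-input systems, Sussmann \cite{Su} proved that every reachable point is reached by a control which is analytic on an open dense set. For generic single-input systems, Boarotto and Sigalotti \cite{BS} proved that time-optimal controls are smooth outside a closed countable set. Example \ref{ex45} shows that neither statement has a counterpart for $({\mathfrak M}_\omega)$. The stability of bang--singular--bang controls without delay is studied in \cite{Fe,PS}.

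On the side of delay systems, commensurate delays can be removed by enlarging the state \cite{Gu,GM}, and the Pontryagin principle for measurable controls holds without commensurability \cite{BV}. The closest idea that we know belongs to the theory of linear boundary value problems with shifts in the highest derivative, where incommensurable shifts can destroy smoothness on a dense set; see Skubachevskii \cite{Sk}. Our system has no such shifts, and no delay in the control. A difference equation appears only as a consequence of optimality, on an interval which is itself unknown. The main point is to exclude cancellations between the many chains of shifts along which a jump travels. For this we use an invariant cone, as in Perron--Frobenius theory \cite{Bi}. We also borrow the junction argument of \cite{KKM}, an energy estimate in the spirit of \cite{Be}, and the mechanism of stably dense orbits of \cite{GI}.

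The paper is organized as follows. Section 2 fixes the notation, and Section 3 studies the linear difference equation satisfied by the jumps. The main results are stated in Section 4 and proved in Section 5.

\section{Notation}
We set $h_0:=0$, $h_1:=h$, $h_2:=r$ and $\Gamma:=h\Z+r\Z$. For $i,j\in\{0,1,2\}$ we write
\[
\alpha_i(t):=t-h_i,\qquad \beta_i:=\alpha_i^{-1},\qquad \gamma_{ij}:=\alpha_j\circ\beta_i .
\]
Thus $\gamma_{ij}(t)=t+h_i-h_j$ and $\gamma_{ji}=\gamma_{ij}^{-1}$. The six maps $\gamma_{ij}$ with $i\neq j$ are called \emph{steps}.

The delays are constant unless we say otherwise. By \emph{variable delays} we mean that $\alpha_1,\alpha_2$ are $C^3$ functions on $\R$ for which
$|\alpha|:=\sum_{i=1}^2\Vert\alpha_i-({\rm id}-h_i)\Vert_{C^3}$
is so small that they are increasing diffeomorphisms with $\alpha_i(t)<t$. The state equation then contains $x(\alpha_i(t))$ in place of $x(t-h_i)$, and $\phi$ is extended by a constant to the left of $-r$.

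The $C^k$ norms are supremum norms over the whole domain. The distance between two data is
\[
\Vert\omega-\bar\omega\Vert:=\Vert f-\bar f\Vert_{C^3}+\Vert b-\bar b\Vert_{C^3}+\Vert g-\bar g\Vert_{C^1}+\Vert\phi-\bar\phi\Vert_{C^0}.
\]
The differential of $f(t,\xi_0,\xi_1,\xi_2)$ with respect to $\xi_i$ is $D_if$. In $D_iD_jf(v,v')$, $v$ is the increment of $\xi_i$ and $v'$ that of $\xi_j$. Along a trajectory, $f[t]$ stands for $f(t,x(t),x(\alpha_1t),x(\alpha_2t))$ and $b[t]$ for $b(x(t))$, and likewise for the derivatives. The Lie bracket is $[X,Y]:=DY\,X-DX\,Y$.

Controls which agree a.e. are identified. A control is piecewise continuous, or of bounded variation, when one of its representatives is. In the latter case its \emph{jump} $u(t+)-u(t-)$ does not depend on the representative of bounded variation. We equip $BV(\R)$ with the supremum norm plus the total variation. It is a Banach algebra, on which composition with a step is an isometry.

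\section{Linear difference equations}
Let $I$ be an interval with endpoints $\tau<\tau'$, each of which may or may not belong to $I$. Let $c_{ij}:I\rightarrow\R$, $i\neq j$, be six continuous functions with $|c_{ij}|\leq\eps<1/6$. We consider
\begin{equation}\label{eq31}
\forall t\in I,\qquad w(t)=\sum_{i\neq j}c_{ij}(t)\,w(\gamma_{ij}t).
\end{equation}
A \emph{solution} is a bounded function $w:\R\rightarrow\R$ which vanishes outside $[\tau,\tau']$ and satisfies \eqref{eq31}. We denote by $\K w$ the function equal to the right-hand side of \eqref{eq31} on $I$ and to $0$ elsewhere. We denote by $F$ the set of the points which can be reached from $\tau$ or from $\tau'$ by finitely many steps, possibly none, without leaving $[\tau,\tau']$.

\begin{lemma}\label{lem31}
For constant or variable delays, every solution $w$ vanishes outside $F$. Suppose moreover that $I$ is open, that $c_{ij}(t)>0$ whenever $\gamma_{ij}t\in[\tau,\tau']$, and that $w(\tau)w(\tau')>0$. Then $w$ vanishes at no point of $F$.
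\end{lemma}
\begin{proof}
The function $w_*:=w-\K w$ is zero, except at the endpoints outside $I$, where it equals $w$. Since $\K$ has norm at most $6\eps<1$ on bounded functions, $w=\sum_{k\geq0}\K^kw_*$. So $w(t)$ is a sum over the chains of steps which start at $t$ and stay in $I$ until they stop at such an endpoint. Each term is a product of coefficients, multiplied by $w(\tau)$ or $w(\tau')$. Both assertions follow.
\end{proof}

\subsection{The constant delay framework}
\begin{proposition}\label{prop32}
If $h/r\in\Q$ or $\tau'-\tau<r$, then $F$ is finite.
\end{proposition}
\begin{proof}
We have $F\subset\{\tau,\tau'\}+\Gamma$, and $\Gamma$ is discrete when $h/r\in\Q$. Suppose that $h/r\notin\Q$ and $\tau'-\tau<r$. Then $[\tau,\tau']$ embeds in the circle $\R/r\Z$, with a nonempty open complement. On this circle each step is the identity or the rotation by $\pm h$. Every orbit of this rotation meets the complement in both directions, so only finitely many points can be reached.
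\end{proof}

\begin{lemma}\label{lem33}
Let $h/r\notin\Q$ and $\Lambda>r$. There is an integer $N\geq1$ with the following property. If $r<\tau'-\tau\leq\Lambda$, $k\geq N$, $t,t'\in[\tau,\tau']$ and $t'\in t-kh+r\Z$, then one can go from $t$ to $t'$ inside $[\tau,\tau']$ by exactly $k$ translations, each by $-h$ or by $r-h$.
\end{lemma}
\begin{proof}
For $a\in[\tau,\tau'-r]$ set $J_a:=[a,a+r)$. From a point of $J_a$, exactly one of the two translations stays in $J_a$. This defines an irrational rotation of $J_a$. There is $N_0=N_0(h,r)$ such that each of its orbits enters any given subinterval of length $r/2$ within $N_0$ iterations. Set $M:=\lceil2\Lambda/r\rceil$ and $N:=MN_0+2$.

If $t=\tau'$ we begin with $-h$, and if $t'=\tau'$ we end with $r-h$. We may thus suppose that $t\in J_a$, $t'\in J_{a'}$ and $k\geq MN_0$. Choose $a=a_0,\dots,a_M=a'$ between $a$ and $a'$, with $|a_{l+1}-a_l|\leq r/2$. For $l=0,\dots,M-1$, follow the rotation of $J_{a_l}$ until it enters $J_{a_{l+1}}$. Then follow the rotation of $J_{a'}$ until $k$ translations have been made. The final point lies in $J_{a'}$ and is congruent to $t'$ modulo $r$, so it is $t'$.
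\end{proof}

The next result excludes cancellations whatever the signs of the coefficients.

\begin{proposition}\label{prop34}
Let $h/r\notin\Q$, $\Lambda>r$ and $\mu\in(0,1]$, and let $N$ be given by Lemma \ref{lem33}. There is $\eps_1=\eps_1(N,\mu)>0$ with the following property. Let $w$ be a solution of \eqref{eq31}, let $s\in\{\tau,\tau'\}$, and set $P_n:=(s-nh+r\Z)\cap[\tau,\tau']$ for $n\geq0$. Assume that
\begin{enumerate}
\item[(i)] $0<\eps\leq\eps_1$ and $r<\tau'-\tau\leq\Lambda$;
\item[(ii)] $|c_{10}(t)|\geq\mu\eps$ when $t+h\leq\tau'$, and $|c_{12}(t)|\geq\mu\eps$ when $t+h-r\geq\tau$;
\item[(iii)] $|w(s)|\geq\mu\Vert w\Vert_\infty>0$;
\item[(iv)] the endpoint other than $s$ belongs to $I$, or belongs to no $P_n$.
\end{enumerate}
Then $w$ vanishes at no point of $\bigcup_{n\geq N}P_n$, and this set is dense in $[\tau,\tau']$.
\end{proposition}
\begin{proof}
Since $h/r\notin\Q$, the finite nonempty sets $P_n$ are disjoint, and the density is clear. By (iv), all their points except possibly $s$ lie in $I$.

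Let $n\geq1$ and $t\in P_n$. In \eqref{eq31}, the terms whose argument is outside $[\tau,\tau']$ vanish. Among the others, the arguments $t+h$ and $t+h-r$ lie in $P_{n-1}$, and the remaining ones, at most four, lie in $P_n\cup P_{n+1}$. Let $m_n$ be the supremum of $|w|$ on $\bigcup_{k\geq n}P_k$. Then $m_n\leq6\eps m_{n-1}$, and since $6\eps<1$ it follows that $m_{n-1}=\max_{P_{n-1}}|w|$. Moreover
\begin{equation}\label{eq32}
|w(t)-c_{10}(t)w(t+h)-c_{12}(t)w(t+h-r)|\leq4\eps m_n\leq24\eps^2m_{n-1}.
\end{equation}

Each of $c_{10}$, $c_{12}$ has a constant sign on the interval given in (ii). The group $\Gamma$ is free abelian on $h$ and $h-r$. Hence there is a homomorphism $\chi:\Gamma\rightarrow\{\pm1\}$ with $\chi(h)=\sign c_{10}$ and $\chi(h-r)=\sign c_{12}$. For $t\in P_n$ set
\[
v_n(t):=\eps^{-n}\chi(t-s)\frac{w(t)}{w(s)},\qquad
(B_nv)(t):=\frac{|c_{10}(t)|}{\eps}v(t+h)+\frac{|c_{12}(t)|}{\eps}v(t+h-r).
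\]
Here $B_n:\R^{P_{n-1}}\rightarrow\R^{P_n}$ is defined for $n\geq1$, and terms with an argument outside $[\tau,\tau']$ are omitted. In the maximum norms, $\Vert B_n\Vert\leq2$ and $\Vert v_n\Vert\leq6\Vert v_{n-1}\Vert$. By \eqref{eq32}, $\Vert v_n-B_nv_{n-1}\Vert\leq24\eps\Vert v_{n-1}\Vert$.

Let $n\geq0$, $N\leq k\leq2N$ and $B:=B_{n+k}\cdots B_{n+1}$. Summing the errors gives
\begin{equation}\label{eq33}
\Vert v_{n+k}-Bv_n\Vert\leq24\eps\sum_{l=1}^k2^{k-l}6^{l-1}\Vert v_n\Vert\leq6^{2N+1}\eps\Vert v_n\Vert .
\end{equation}
By (ii) and Lemma \ref{lem33}, every entry of $B$ is at least $\mu^{2N}$. Its row sums are at most $4^N$. Set $\nu:=\frac12\mu^{2N}4^{-N}$, and choose $\eps_1<1/6$ such that $6^{2N+1}\eps_1<\frac12\mu^{2N}$ and $6\eps_1\leq\mu\nu$.

Suppose that $v_n\neq0$ and $v_n\geq-\nu\Vert v_n\Vert$. Then some entry of $v_n$ equals $\Vert v_n\Vert$, so every entry of $Bv_n$ is at least $(\mu^{2N}-4^N\nu)\Vert v_n\Vert=\frac12\mu^{2N}\Vert v_n\Vert$. By \eqref{eq33}, all the entries of $v_{n+k}$ are positive for $N\leq k\leq2N$. In particular the supposition holds for $n+N$. It holds for $n=0$, because $v_0(s)=1$ while, by \eqref{eq31} and (iii), $|v_0|\leq6\eps/\mu\leq\nu$ at the other points. By induction, $v_n$ is positive on $P_n$ for all $n\geq N$.
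\end{proof}

\subsection{The variable delay framework}
\begin{proposition}\label{prop35}
Let $h/r\notin\Q$, let $K$ be a compact interval of length greater than $r$, and let $\eta>0$. There is a nonempty open set ${\mathcal A}$ of variable delays, with $|\alpha|<\eta$, such that $F$ is dense in $[\tau,\tau']$ whenever $\alpha\in{\mathcal A}$ and $[\tau,\tau']\supset K$.
\end{proposition}
\begin{proof}
Choose $a$ and $\delta\in(0,h)$ such that $J':=[a-\delta,a+r+\delta]$ lies in the interior of $K$. For constant delays, the rotation of $J_a=[a,a+r)$ consists of the steps $\alpha_1$ and $\alpha_1\circ\beta_2$, and it uses $\alpha_1$ only on $[a+h,a+h+r)$. Modify $\alpha_1$ on a compact subset of $(a+h-\delta,a+h)$, so that $\alpha_1'>1$ on some open subinterval $U_0$. We obtain delays $\alpha^*$, which we may take with $|\alpha^*|<\eta$, and the rotation is unchanged.

For $\alpha^*$, bring a point $t\in J'$ into $J_a$ by a translation by $0$ or $\pm r$, rotate it into $U_0$, and apply $\alpha_1^*$. This composition of steps keeps $t$ in the interior of $K$, ends in the interior of $J'$, and has a derivative greater than $1$ at $t$. These are open conditions on $(t,\alpha)$. By compactness of $J'$ there are $\delta_1>0$ and $\lambda>1$ such that the following holds for all $\alpha$ near $\alpha^*$. Each open subinterval of $J'$ of length at most $\delta_1$ is sent, by steps which keep it in $K$, onto a subinterval of $J'$ at least $\lambda$ times longer. If the first interval misses $F$, so does its image. Hence, if $F$ is not dense in $J'$, it misses a subinterval of $J'$ of length $\delta_1$.

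Take finitely many nonempty open subintervals $U_1,\dots,U_m$ of $J'$ such that each subinterval of length $\delta_1$ contains one of them. For $\alpha^*$, the rotation and the translations by $\pm r$ lead from any point of $J'$ into any $U_l$ without leaving $J'$. By compactness, for $\alpha$ in a smaller open neighborhood ${\mathcal A}$ of $\alpha^*$, this can still be done without leaving $K$. So $F$ is dense in $J'$ as soon as it meets $J'$.

We may assume that $|\alpha|<\eta$ and $r/2<\beta_2(t)-t<r+2\delta$ on ${\mathcal A}$. Then every full orbit of $\beta_2$ is monotone and meets the interior of $J'$. Applied to $\tau$, this shows that $F$ meets $J'$. Applied to the other points of $[\tau,\tau']$, it carries the density from $J'$ to $[\tau,\tau']$.
\end{proof}

\section{Regularity of the optimal controls}
To a control $u$ with trajectory $x$ we associate the costate $p$, a Lipschitz row vector defined by $p(T)=Dg(x(T))$ and
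\begin{equation}\label{eq41}
-p'(t)=\sum_{i\,:\,\beta_it<T}\beta_i'(t)\,p(\beta_it)D_if[\beta_it]+u(t)p(t)Db[t].
\end{equation}
The switching function is $\sigma(t):=p(t)b[t]$. Pairing $p$ with the linearized state equation shows that the derivative of $J$ at $u$ in a direction $v$ is $\int_0^T\sigma v\,dt$. Hence an optimal control satisfies the Pontryagin principle
\begin{equation}\label{eq42}
u(t)\sigma(t)=|\sigma(t)|\quad\text{a.e.}
\end{equation}

We fix reference data $\bar\omega$ and an interval $[\bar\tau,\bar\tau']$ of length $\ell>0$. Bars denote the objects attached to $\bar\omega$. We use the following conditions.
\begin{enumerate}
\item[(U)] $\bar f$ does not depend on $\xi_1,\xi_2$, and $({\mathfrak M}_{\bar\omega})$ has a unique optimal control $\bar u$.
\item[(W)] $W\subset(r,T-r)$ is a compact interval whose interior contains $[\bar\tau-r,\bar\tau'+r]$.
\item[(S1)] The set of the zeros of $\bar\sigma$ in $W$ is $[\bar\tau,\bar\tau']$.
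\item[(K1)] On $[\bar\tau,\bar\tau']$, we have $\bar p\,[\bar b,[\bar f,\bar b]]>0$ along $\bar x$, and ${\rm ess\,sup}\,|\bar u|<1$.
\end{enumerate}
Condition (S1) says that the singular arc lies between two bang arcs. Condition (K1) is the classical strengthened Kelley condition, with an unsaturated control.

For other data $\omega$ and $i<j$ we define the \emph{couplings}
\begin{equation}\label{eq43}
\kappa_{ij}(t)=\kappa_{ji}(t):=\bar p(t)\Big(D_iD_jf(\bar b_i,\bar b_j)-\delta_{i0}\,D\bar b(\bar x(t))\,D_jf\,\bar b_j\Big).
\end{equation}
Here $\bar b_i:=\bar b(\bar x(t-h_i))$, $\delta_{i0}$ is the Kronecker symbol, and the derivatives of $f$ are taken at $(t,\bar x(t),\bar x(t-h),\bar x(t-r))$. The couplings are linear in $f$, they vanish for $\bar f$, and they are computed from the delay-free solution alone. When $\ell>r$ we set $A_{ij}:=[\bar\tau+h_j,\bar\tau'+h_i]$ for $i<j$. We denote by ${\mathcal O}(\mu,\eps_*)$ the open set of the $\omega$ such that
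\begin{equation}\label{eq44}
\Vert\omega-\bar\omega\Vert<\eps_*,\qquad
\min\Big\{\min_{A_{01}}|\kappa_{01}|,\ \min_{A_{12}}|\kappa_{12}|\Big\}>\mu\Vert\omega-\bar\omega\Vert .
\end{equation}
Suppose that $\Vert G\Vert_{C^3}<\infty$ and that these two couplings of $G$ do not vanish on $A_{01}$ and $A_{12}$ respectively. Then, for a suitable $\mu$, the drift $\bar f+\lambda G$ satisfies \eqref{eq44} for all small $\lambda\neq0$.

\begin{theorem}\label{th41}
Assume {\rm (U), (W), (S1), (K1)}. When $\Vert\omega-\bar\omega\Vert$ is small enough, $({\mathfrak M}_\omega)$ has optimal controls, and each of them has the following properties.
\begin{enumerate}
\item[(St)] The zeros of $\sigma$ in $W$ form an interval $[\tau,\tau']$, which tends to $[\bar\tau,\bar\tau']$ as $\omega\rightarrow\bar\omega$, and $u$ is of bounded variation on $W$.
\item[(PC)] If $h/r\in\Q$ or $\ell<r$, then $u$ is piecewise continuous on $W$.
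\end{enumerate}
If $h/r\notin\Q$, $\ell>r$ and $\ell\notin r\N$, then for each $\mu>0$ there is $\eps_\mu>0$ such that:
\begin{enumerate}
\item[(DJ)] For all $\omega\in{\mathcal O}(\mu,\eps_\mu)$, every optimal control has a nonzero jump at each point of a dense subset of $[\tau,\tau']$.
\end{enumerate}
\end{theorem}

By (St) the pattern bang--singular--bang always survives. What changes between (PC) and (DJ) is the control inside the singular arc, and for incommensurate delays the threshold is $\ell=r$.

\begin{corollary}\label{cor42}
Under the assumptions of {\rm (DJ)}, suppose that $\bar b(\bar x(t))\neq0$ on $[\bar\tau,\bar\tau']$. Then $\bar\omega$ lies in the closure of an open set of data for which $J$ has no maximizer among the piecewise continuous controls.
\end{corollary}

By (PC), the dense jumps disappear when constant delays are moved to a rational ratio. With variable delays they can resist every small perturbation.

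\begin{theorem}\label{th43}
Assume {\rm (U), (W), (S1), (K1)} and $\ell>r$. Suppose that $\bar b(\bar x(t))\neq0$ on $[\bar\tau,\bar\tau']$, and that $\bar\sigma$ has opposite signs on the two components of $W\setminus[\bar\tau,\bar\tau']$. Then there is an open set of pairs $(\omega,\alpha)$ for which every optimal control is of bounded variation on $W$ and has dense jumps in its singular arc $[\tau,\tau']$. The closure of this set contains $\bar\omega$ with the constant delays $h,r$.
\end{theorem}

Finally, let ${\mathfrak F}$ be the class of the problems of Fuller type, with constant delays:
\[
\text{maximize }\ \psi(y(T),y'(T))-\int_0^TL(t,y(t),y(t-h),y(t-r))\,dt,\qquad y''=u,\quad|u|\leq1 .
\]
They are problems $({\mathfrak M}_\omega)$ with $x=(y,y',z)$, $z'=-L$ and $g=\psi+z$. For them we replace (S1) and (K1) by the following conditions.
\begin{enumerate}
\item[(S2)] The set of the common zeros of $\bar\sigma,\bar\sigma',\bar\sigma'',\bar\sigma'''$ in $W$ is $[\bar\tau,\bar\tau']$.
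\item[(K2)] On $[\bar\tau,\bar\tau']$, we have $D_0^2\bar L>0$ along $\bar y$, and ${\rm ess\,sup}\,|\bar u|<1$.
\end{enumerate}
We also replace \eqref{eq43} by $\kappa_{ij}(t):=-D_iD_jL(t,\bar y(t),\bar y(t-h),\bar y(t-r))$. Then \eqref{eq44} defines an open subset ${\mathcal O}_{\mathfrak F}(\mu,\eps_*)$ of ${\mathfrak F}$.

\begin{theorem}\label{th44}
Let $\bar\omega\in{\mathfrak F}$ satisfy {\rm (U), (W), (S2), (K2)}. When $\omega\in{\mathfrak F}$ is close enough to $\bar\omega$, optimal controls exist, and each of them has the following properties.
\begin{enumerate}
\item[(St$'$)] The common zeros of $\sigma,\sigma',\sigma'',\sigma'''$ in $W$ form an interval $[\tau,\tau']$, which tends to $[\bar\tau,\bar\tau']$ as $\omega\rightarrow\bar\omega$.
\item[(FC)] If $h/r\in\Q$ or $\ell<r$, some representative of $u$ has both one-sided limits at all but finitely many points of $W$.
\end{enumerate}
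If $h/r\notin\Q$ and $\ell>r$, then for each $\mu>0$ there is $\eps_\mu>0$ such that:
\begin{enumerate}
\item[(DC)] For all $\omega\in{\mathcal O}_{\mathfrak F}(\mu,\eps_\mu)$ and every optimal control $u$, there is a dense subset of $[\tau,\tau']$ at whose points no representative of $u$ has a left limit. In particular $u$ has infinite variation on every nontrivial subinterval of $[\tau,\tau']$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex45}
Let $r<1/2$, $T>2$, $\phi=(1,0)$, $g(y,z)=z+y/2$ and
\[
y'(t)=u(t),\qquad z'(t)=-\tfrac12y(t)^2+\lambda\,y(t-h)\big(y(t)+y(t-r)\big).
\]
For $|\lambda|<1/4$ the criterion is strictly concave in $u$, so the optimal control is unique and is characterized by \eqref{eq42}. For $\lambda=0$ it equals $-1$, $0$, $1$ on $[0,1]$, $[1,T-1]$, $[T-1,T]$, where $\bar\sigma$ equals $-\frac12(1-t)^2$, $0$, $\frac12(t-T+1)^2$. The conditions (U), (W), (S1), (K1) hold, and $\kappa_{01}=\kappa_{12}=\lambda$.

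Let $h/r\notin\Q$ and $T-2\notin r\N$. For all small $\lambda\neq0$, the optimal control is piecewise continuous on $[0,T]$ if $T<2+r$, and it has dense jumps in its singular arc if $T>2+r$. (Outside $W$ there is no switching, since $\sigma$ is uniformly close to $\bar\sigma$ by Lemma \ref{lem51}.) In the second case Corollary \ref{cor42} and Theorem \ref{th43} apply.
\end{example}

\begin{example}\label{ex46}
Let $\bar L=y^2/2$. Fuller's trajectory from a point $(y,y')\neq(0,0)$ first reaches the origin at a finite time $\bar\tau$. Its switching function satisfies $\sigma''=-y$ and $\sigma(\bar\tau)=\sigma'(\bar\tau)=0$; see \cite{ZB}. Let it rest at the origin for a time $\ell$, then extend $y$ and $\sigma$ symmetrically to $[0,T]$, where $T=2\bar\tau+\ell$. With $\bar\psi(y,v):=\sigma(T)v-\sigma'(T)y$, this process satisfies \eqref{eq41} and \eqref{eq42}. By strict concavity it is the unique solution. So, if $r<\min\{\bar\tau/2,\ell\}$ and $h/r\notin\Q$, then (DC) holds for
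$L=\frac12y(t)^2+\lambda\,y(t-h)(y(t)+y(t-r))$
with any small $\lambda\neq0$, and for all the nearby problems of ${\mathfrak F}$.
\end{example}

\section{Proofs of the main results}
We take $q=1$ for Theorems \ref{th41} and \ref{th43}, where we allow variable delays, and $q=2$ for Theorem \ref{th44}. We write $\eps:=\Vert\omega-\bar\omega\Vert$, and we suppose $\eps+|\alpha|$ small. The constants $C$, and the quantities $o(1)$ which tend to $0$ with $\eps+|\alpha|$, are uniform with respect to the data and to the choice of an optimal control $u$.

\begin{lemma}\label{lem51}
Optimal controls exist. Their $x$ and $p$ are bounded and Lipschitz on $[0,T]$, with uniform constants, and $\Vert x-\bar x\Vert_\infty+\Vert p-\bar p\Vert_\infty=o(1)$.
\end{lemma}
\begin{proof}
The bounds hold for all controls, by \eqref{eq11} and Gronwall's lemma, applied forwards to $x$ and backwards to $p$. From any sequence of controls we can thus extract a subsequence which converges weakly$^*$ in $L^\infty$, while the trajectories and the costates converge uniformly. The control enters the state equation and \eqref{eq41} affinely, so we can pass to the limit in their integral forms. For a maximizing sequence this gives existence.

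Now let the data tend to $\bar\omega$, let $|\alpha|\rightarrow0$, and let $u_k$ be corresponding optimal controls. Each $u_k$ does at least as well as $\bar u$ in its own problem. Hence every weak$^*$ limit is optimal for $\bar\omega$, and equals $\bar u$ by (U). The limits of the trajectories and of the costates are therefore $\bar x$ and $\bar p$.
\end{proof}

Let $k_{ij}=k_{ji}$ be defined like $\kappa_{ij}$, with $x,p,b,\alpha_i(t)$ in place of $\bar x,\bar p,\bar b,t-h_i$. Each term of $k_{ij}$ contains a derivative of $f$ with respect to a delayed variable, and $\bar f$ does not depend on these variables. With Lemma \ref{lem51}, this gives on $W$
\begin{equation}\label{eq51}
|k_{ij}|\leq C\eps,\qquad{\rm Lip}(k_{ij})\leq C\eps,\qquad|k_{ij}-\kappa_{ij}|\leq o(1)\,\eps .
\end{equation}
Let $V$ be a compact interval whose interior contains $[\bar\tau,\bar\tau']$, and such that $V+[-r,r]$ lies in the interior of $W$.

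\begin{lemma}\label{lem52}
The derivative $\sigma^{(2q-1)}$ is Lipschitz on $V$, and a.e. on $V$
\begin{equation}\label{eq52}
(-1)^{q+1}\sigma^{(2q)}(t)=a(t)u(t)-\sum_{i\neq j}\beta_i'(t)\gamma_{ij}'(t)\,k_{ij}(\beta_it)\,u(\gamma_{ij}t)-R(t).
\end{equation}
The functions $a$ and $R$ are continuous and converge uniformly to $\bar a$ and $\bar R$, where $\bar a$ is the function required to be positive in {\rm (K1)} or {\rm (K2)}. If $q=1$ they are uniformly Lipschitz. If $q=2$, then $\sigma$ converges to $\bar\sigma$ in $C^3(W)$.
\end{lemma}
\begin{proof}
By (W), all the times which occur below lie in $(0,T)$. Let $q=1$. The terms in $u$ cancel in the derivative of $p\,b$, and
\[
\sigma'(t)=p(t)Db[t]f[t]-\sum_{i=0}^2\beta_i'(t)\,p(\beta_it)D_if[\beta_it]\,b[t].
\]
This function is Lipschitz. We differentiate it and substitute the equations of $x$ and $p$. Apart from the multiples of $u(t)$, the control appears in three ways.
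\begin{itemize}
\item The derivative of $f[t]$ gives $\alpha_j'(t)\,p(t)Db[t]D_jf[t]b[\alpha_jt]\,u(\alpha_jt)$, for $j\geq1$.
\item The derivative of $p(\beta_it)$ gives $\beta_i'(t)^2p(\beta_it)Db[\beta_it]D_if[\beta_it]b[t]\,u(\beta_it)$, for $i\geq1$.
\item The derivative of $D_if[\beta_it]$ gives, for $j\neq i$,
\[
-\beta_i'(t)\gamma_{ij}'(t)\,p(\beta_it)D_iD_jf[\beta_it]\big(b[t],b[\gamma_{ij}t]\big)\,u(\gamma_{ij}t).
\]
\end{itemize}
Together they form the middle term of \eqref{eq52}. The remaining coefficients $a$ and $R$ are polynomials in shifted values of $p$ and in the derivatives of order at most $2$ of $f$, $b$, $\alpha_i$, $\beta_i$ along the process. Their properties follow from Lemma \ref{lem51}. For $\bar\omega$ we have $\bar\sigma'=\bar p\,[\bar f,\bar b]$, so $\bar a=\bar p\,[\bar b,[\bar f,\bar b]]$.

Let $q=2$. Then \eqref{eq41} gives $\sigma''(t)=-\sum_iD_iL[t+h_i]$ on $W$. The derivative of this expression involves only $y$, $y'$ and second derivatives of $L$, whence the convergence in $C^3(W)$. One more differentiation gives \eqref{eq52}, with $a(t)=\sum_iD_i^2L[t+h_i]$. Here $R$ is a polynomial in shifted values of $y'$ and in third derivatives of $L$.
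\end{proof}

On the reference arc, \eqref{eq52} gives $\bar u=\bar R/\bar a$. After shrinking $V$, we thus have $\bar a>0$ and $|\bar R/\bar a|<1$ on $V$. We set
\[
c_{ij}(t):=\frac{\beta_i'(t)\gamma_{ij}'(t)\,k_{ij}(\beta_it)}{a(t)},\qquad\rho(t):=\frac{R(t)}{a(t)} .
\]
There are constants $a_-,a_+>0$ and $\theta<1$ such that, for small $\eps+|\alpha|$, we have $a_-\leq a\leq a_+$ and $|\rho|+\sum|c_{ij}|\leq\theta$ on $V$. With $m:=a_-(1-\theta)$, the relations \eqref{eq42} and \eqref{eq52} give
\begin{equation}\label{eq53}
(-1)^{q+1}\sigma\sigma^{(2q)}\geq m|\sigma|,\qquad|\sigma^{(2q)}|\leq2a_+\qquad\text{a.e. on }V.
\end{equation}

\begin{lemma}\label{lem53}
Let $q=2$. There is $\delta=\delta(m,a_+)>0$ such that, if $|\sigma|\leq\delta\lambda^4$ on an interval $[t_0-\lambda,t_0+\lambda]\subset V$, then $\sigma,\sigma',\sigma'',\sigma'''$ vanish at $t_0$.
\end{lemma}
\begin{proof}
It suffices to show that the assumption for $\lambda$ implies the assumption for $\lambda/2$, since then $\sigma(t)=O(|t-t_0|^4)$. The function $\lambda^{-4}\sigma(t_0+\lambda t)$ also satisfies \eqref{eq53}, so we take $t_0=0$ and $\lambda=1$. Let $\delta\leq1$. On $[-1,1]$ we have the interpolation inequality $\Vert\sigma'\Vert_\infty\leq C(s^{-1}\Vert\sigma\Vert_\infty+s^3\Vert\sigma^{(4)}\Vert_\infty)$ for $0<s\leq1$. With $s=\delta^{1/4}$ it gives $|\sigma'|\leq C\delta^{3/4}$. By \eqref{eq53},
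\[
m|\sigma|\leq(\sigma'')^2-\sigma\sigma^{(4)}=2\big((\sigma')^2\big)''-\tfrac12(\sigma^2)^{(4)} .
\]
We multiply by a fixed smooth nonnegative function supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$, and we integrate by parts. This gives $E:=\int_{-1/2}^{1/2}|\sigma|\leq C\delta^{3/2}$. Therefore, on $[-\frac12,\frac12]$, $\sigma^2\leq E^2+2E\Vert\sigma'\Vert_\infty\leq C\delta^{9/4}$. This is at most $(\delta/16)^2$ when $\delta$ is small.
\end{proof}

Let $Z$ be the set of the zeros of $\sigma$ in $W$ if $q=1$, and the set of the common zeros of $\sigma,\sigma',\sigma'',\sigma'''$ in $W$ if $q=2$.

\begin{lemma}\label{lem54}
The set $Z$ is an interval $[\tau,\tau']$ with $|\tau-\bar\tau|+|\tau'-\bar\tau'|=o(1)$, and
\begin{equation}\label{eq54}
u(t)=\rho(t)+\sum_{i\neq j}c_{ij}(t)\,u(\gamma_{ij}t)\qquad\text{a.e. on }[\tau,\tau'].
\end{equation}
In particular $|u|\leq\theta$ a.e. there. If $q=2$, the zeros of $\sigma$ in $W\setminus Z$ are isolated, and $\sigma$ takes both signs in every left neighborhood of $\tau$.
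\end{lemma}
\begin{proof}
Fix a small $\eta>0$. By (S1) or (S2) and the convergence of $\sigma$, we have $Z\subset(\bar\tau-\eta,\bar\tau'+\eta)\subset V$ when $\eps+|\alpha|$ is small. Also $\sigma=o(1)$ on $[\bar\tau,\bar\tau']$.

Let $q=1$. By \eqref{eq53}, $|\sigma|''\geq m$ on any subinterval of $V$ without zeros. So $\sigma$ vanishes identically between two of its zeros in $V$. Moreover $\sup|\sigma|\geq m\eta^2/8$ on any subinterval of length $\eta$ without zeros. Hence $Z$ is an interval which meets $[\bar\tau,\bar\tau+\eta]$ and $[\bar\tau'-\eta,\bar\tau']$.

Let $q=2$. The function $Q:=\sigma\sigma'''-\sigma'\sigma''$ vanishes on $Z$, and $Q'=\sigma\sigma^{(4)}-(\sigma'')^2\leq-m|\sigma|$. So $\sigma$ vanishes identically between two points of $Z$, and $Z$ is an interval. It contains $[\bar\tau+\eta,\bar\tau'-\eta]$ by Lemma \ref{lem53}. A zero outside $Z$ has finite order, so it is isolated. Suppose that $\sigma\geq0$ in a left neighborhood of $\tau$. Then $\sigma>0$ a.e. there, so $\sigma^{(4)}\leq-m$, and
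$\sigma(t)=\frac16\int_t^\tau(s-t)^3\sigma^{(4)}(s)\,ds<0$.
This is a contradiction. The case $\sigma\leq0$ is symmetric.

In both cases \eqref{eq54} is \eqref{eq52} with $\sigma=0$.
\end{proof}

\begin{lemma}\label{lem55}
Let $q=1$. Then $u$ is of bounded variation on $W$. Let $w(t)$ be its jump at $t\in[\tau,\tau']$, and $w:=0$ elsewhere. Then $w$ is a solution of \eqref{eq31} on $I=(\tau,\tau')$, with $\Vert w\Vert_\infty\leq2$ and $|w(\tau)|,|w(\tau')|\geq1-\theta$.
\end{lemma}
\begin{proof}
On each of the two components of $W\setminus[\tau,\tau']$, $u$ is a constant equal to $\pm1$. We extend $u|_W$ to $\R$ by these constants. Let $u_*\in BV(\R)$ be equal to them outside $I$ and to $\rho$ on $I$. Then \eqref{eq54} reads $u=u_*+\K u$ a.e. By \eqref{eq51} and Lemma \ref{lem52}, the functions $c_{ij}$, extended by $0$ outside $I$, have $BV$ norm at most $C\eps$. So $\K$ is a contraction both in $BV(\R)$ and in $L^\infty(\R)$. It follows that $\sum_k\K^ku_*\in BV(\R)$ is a representative of $u$, and that it satisfies \eqref{eq54} at every point of $I$. Taking the two one-sided limits and subtracting gives \eqref{eq31}, because $\rho$ and the $c_{ij}$ are continuous. The bounds follow from $|u|=1$ outside $[\tau,\tau']$ and $|u|\leq\theta$ inside.
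\end{proof}

\noindent{\bf The end of the proof of Theorem \ref{th41}.}
Lemmas \ref{lem51}, \ref{lem54} and \ref{lem55} give existence and (St). In the cases of (PC), either $h/r\in\Q$, or $\tau'-\tau<r$ for small $\eps$. By Lemma \ref{lem31} and Proposition \ref{prop32} there are finitely many jumps. Hence $t\mapsto u(t+)$ is a piecewise continuous representative on $W$.

For (DJ), fix $\mu$ and let $\omega$ satisfy \eqref{eq44}. For small $\eps$ we have $r<\tau'-\tau\leq T$ and $\tau'-\tau\notin r\Z$. Let $t\in[\tau,\tau']$. If $t+h\leq\tau'$, then $t+h$ is at a distance $o(1)$ from $A_{01}$. If $t+h-r\geq\tau$, then $t+h$ is at a distance $o(1)$ from $A_{12}$. By \eqref{eq51} we obtain, for small $\eps$ and on these respective intervals,
\begin{equation}\label{eq55}
|c_{10}|\geq\frac{\mu\eps}{2a_+},\qquad|c_{12}|\geq\frac{\mu\eps}{2a_+},\qquad\text{while all }|c_{ij}|\leq C\eps\text{ on }[\tau,\tau'].
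\end{equation}
Take $\Lambda=T$, and replace $\eps$ and $\mu$ by $C\eps$ and $\min\{\mu/(2Ca_+),(1-\theta)/2\}$. Then the assumptions (i)--(iii) of Proposition \ref{prop34} hold for the function $w$ of Lemma \ref{lem55}, with either endpoint as $s$.

It remains to choose $s$ so that (iv) holds. If $\tau'\notin\tau+\Gamma$, take $s=\tau$. Otherwise $\tau'\in\tau-nh+r\Z$ for a unique integer $n$, and $n\neq0$. Take $s=\tau$ if $n<0$, and $s=\tau'$ if $n>0$. Proposition \ref{prop34} now gives (DJ). \qed

\vskip2mm
\noindent{\bf Proof of Corollary \ref{cor42}.}
By (K1), $\bar p$ is a nonzero solution of a linear ordinary differential equation, so it never vanishes. Let $e$, $d$, $X$ be smooth functions uniformly close to $\bar p^{\,\top}$, $\bar b\circ\bar x$, $\bar x$. Set
\[
G(t,\xi):=e(t)\sum_{i<j}\big\langle d(t-h_i),\xi_i-X(t-h_i)\big\rangle\big\langle d(t-h_j),\xi_j-X(t-h_j)\big\rangle,
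\]
truncated for large $|\xi|$. Along $\bar x$ the differentials $D_jG$ are small, and the couplings of $G$ are close to $|\bar p|^2|\bar b_i|^2|\bar b_j|^2$. So all three are positive on their intervals $A_{ij}$. For a suitable $\mu$, the data with drift $\bar f+\lambda G$ belong to ${\mathcal O}(\mu,\eps_\mu)$ for all small $\lambda>0$.

Piecewise constant controls are dense for the $L^1$ norm, for which $J$ is continuous. Hence a maximizer among the piecewise continuous controls would be optimal for $({\mathfrak M}_\omega)$. On ${\mathcal O}(\mu,\eps_\mu)$ this is excluded by (DJ). \qed

\vskip2mm
\noindent{\bf The end of the proof of Theorem \ref{th43}.}
The assumptions do not involve $h$. By approximation we may therefore suppose that $h/r\notin\Q$. With the same $G$, choose $\mu>0$ such that its couplings exceed $\mu\Vert G\Vert_{C^3}$ on the $A_{ij}$. Let ${\mathcal U}_\eta$ be the set of the $\omega$ such that $\eps<\eta$ and $\kappa_{ij}>\mu\eps$ on $A_{ij}$ for all $i<j$. It is open and nonempty. Fix a compact interval $K\subset(\bar\tau,\bar\tau')$ of length greater than $r$, and let ${\mathcal A}_\eta$ be given by Proposition \ref{prop35}.

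Let $\eta$ be small and $(\omega,\alpha)\in{\mathcal U}_\eta\times{\mathcal A}_\eta$. By Lemma \ref{lem54}, $[\tau,\tau']\supset K$, so $F$ is dense in $[\tau,\tau']$. If $t$ and $\gamma_{ij}t$ lie in $[\tau,\tau']$, then $\beta_it$ is at a distance $o(1)$ from $A_{ij}$ (or from $A_{ji}$ if $j<i$). So $c_{ij}(t)>0$ by \eqref{eq51}. The two bang values are opposite, so $w(\tau)w(\tau')>0$. By Lemmas \ref{lem55} and \ref{lem31}, $u$ jumps at every point of $F$. The union of the sets ${\mathcal U}_\eta\times{\mathcal A}_\eta$ over small $\eta$ has the required properties. \qed

\vskip2mm
\noindent{\bf The end of the proof of Theorem \ref{th44}.}
Existence and (St$'$) come from Lemmas \ref{lem51} and \ref{lem54}. In place of the jumps we use differences of cluster values. Fix a representative of $u$, and let $O$ be the intersection of a coset of $\Gamma$ with $[\tau-r,\tau'+r]$. Call a small $\lambda>0$ \emph{good} if the following holds at every point of $O-\lambda$: we have $|u|\leq1$; the equality in \eqref{eq54} holds if the point is in $[\tau,\tau']$; and $u=\sign\sigma$ otherwise. Since $O$ is countable, almost every small $\lambda$ is good.

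Take two sequences of good numbers $\lambda_k^\pm\rightarrow0$. After a diagonal extraction, the limits $v^\pm(t):=\lim_ku(t-\lambda_k^\pm)$ exist for all $t\in O$. They satisfy the equality in \eqref{eq54} at every $t\in O\cap(\tau,\tau']$. They agree on $O\setminus[\tau,\tau']$, because the zeros of $\sigma$ are isolated there. So $w:=v^+-v^-$, extended by $0$, is a solution of \eqref{eq31} on $I=(\tau,\tau']$.

For (DC) we use the coset of $\tau$. By Lemma \ref{lem54} we can choose the sequences with $u(\tau-\lambda_k^\pm)=\pm1$. Then $w(\tau)=2=\Vert w\Vert_\infty$. The bounds \eqref{eq55} hold as before, and $\tau'\in I$. So Proposition \ref{prop34} applies with $s=\tau$. It gives $v^+\neq v^-$ on the dense set $\bigcup_{n\geq N}P_n$, which does not depend on the representative. At these points $u$ has no left limit.

For (FC) we take the representative which equals $\sign\sigma$ on $W\setminus[\tau,\tau']$ and satisfies \eqref{eq54} everywhere on $[\tau,\tau']$. It is given by the contraction principle among the Borel functions bounded by $1$. For it every small $\lambda$ is good. Let $t\in[\tau,\tau']\setminus F$, and use the coset of $t$. By Lemma \ref{lem31}, $v^+(t)=v^-(t)$ whatever the two sequences, so $u(t-)$ exists. The same argument with $I=[\tau,\tau')$ gives $u(t+)$. At the interior points of $W$ outside $[\tau,\tau']$, both limits exist because the zeros of $\sigma$ are isolated. Since $F$ is finite by Proposition \ref{prop32}, the proof is complete. \qed

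\begin{remark}\label{rem56}
Many models are additive in the delays: $f=f_1(t,\xi_0,\xi_1)+f_2(t,\xi_0,\xi_2)$. Then $k_{12}=0$, and only the translations by $\pm h$ and $\pm r$ occur in \eqref{eq54}. We may thus apply Section 3.1 to the pair $(h,h+r)$ instead of $(h,r)$. Within this class, the proof above gives (PC) and (DJ) with $h+r$ in place of $r$ in the conditions on $\ell$, and with $\kappa_{02}$, $A_{02}$ in place of $\kappa_{12}$, $A_{12}$ in \eqref{eq44}.
\end{remark}

\end{document}
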